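# Sharp conditional lower bounds for time-limited identification of dynamic networks with rank-reduced noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the noise in a dynamic network has reduced rank, the Cramér–Rao bound of a module can be zero and maximum likelihood can recover the module exactly. We show that limiting the computation time can remove this entire benefit. The example has three nodes, two Gaussian noise sources, a target module of order $n$ and a noise filter of order $n^2$. It is observed for $N=n^k$ samples, with $k\ge5$ fixed, and errors are taken in the worst case over systems that maximum likelihood recovers exactly. Under the randomized exponential time hypothesis, no estimator running in time $2^{o(n\log n)}$ improves, by a constant factor for all large $n$, on the mean squared error $n/N$ obtained by discarding the third node. Time $2^{O(n\log n)}$ suffices for exact recovery. For the response at frequency $\pi/2$, the best asymptotic polynomial-time constant in front of $n/N$ is $1$ if $\mathrm{NP}\ne\mathrm{RP}$, and $0$ otherwise. Under $\mathrm{NP}\ne\mathrm{RP}$, a sharp bound also holds in a large network with second-order modules and full-rank noise.

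## 1. Introduction

Correlation between the disturbances in a dynamic network can be used to improve module estimates. Everitt et al. (2017) quantified this effect for systems with one input and several outputs. Weerts, Van den Hof and Dankers (2018) treated networks with a singular noise spectrum. They identified maximum likelihood with a constrained least squares (CLS) criterion, derived its Cramér–Rao bound, and observed that modules entering nodes with a common disturbance can be estimated variance-free.

Later work has addressed identifiability (Gevers et al., 2019) and algorithms. Cao, Picci and Lindquist (2023) fit the deterministic relation between the signals by least squares. Fonken, Ramaswamy and Van den Hof (2022) point out that the non-convex CLS problem scales poorly, and give a consistent method built from linear regressions. This raises the question of how much of the variance reduction a scalable method can guarantee. Hardness of the CLS optimization would not answer it, since a different algorithm might still obtain part of the reduction.

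The closest lower bounds that I know concern other problems. Zhang, Wainwright and Jordan (2014) separate polynomial-time from optimal sparse regression under $\mathrm{NP}\not\subset\mathrm{P/poly}$. Their bound applies to estimators with sparse output and does not determine the constant. Blanc et al. (2025) derive time–sample tradeoffs in PAC learning from NP-hardness, and characterize $\mathrm{NP}=\mathrm{RP}$ in those terms.

This paper determines the worst-case error of time-limited estimators, including its leading constant, for two network structures. Under standard worst-case complexity assumptions, it equals the error of ordinary least squares applied to the input and output of the target module. The estimators may be biased or randomized, and need not return a member of the model set.

The proof uses the fact that no estimator beats the classical bound at every point of a suitable grid. Simulation locates a grid point where a given estimator fails. If the estimator is accurate on the model set, that point can be excluded as the true value. Repeated exclusions then solve a hard search problem.

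Several ingredients have precedents. Searching by exclusion comes from the theory of membership comparable sets (Beigel et al., 1995; Ogihara, 1995). Vovk (2009) connected superefficiency with computability. The link between polynomial factors and subset sums is used by van Hoeij (2002).

Sections 2 and 3 define the networks and the estimators. Section 4 gives upper bounds, and Section 5 gives the matching lower bounds. The proofs are in the appendices.

## 2. Definition of the networks

Write $u=q^{-1}$ for the delay operator, and $\|X\|$ for the Euclidean norm of all coefficients of a polynomial matrix $X(u)$. All signals vanish for $t\le0$. We consider networks

$$
w_a=G_aw_a+e,\qquad w_b=G_bw_a+H_be+\sigma\tilde e, \tag{1}
$$

where $e$ and $\tilde e$ are independent standard Gaussian white noise processes. The filters are polynomials in $u$, and $G_a,G_b$ have no constant term. The only nonzero entries of $G_a$ are $G_{i1}$, $i\ge2$. Thus $w_1=e_1$ and $(I-G_a)^{-1}=I+G_a$. For $\sigma=0$, this is the setting of Weerts et al. (2018) with $H_a=I$, $\Lambda=I$ and no external excitation.

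Eliminating $e$ gives

$$
w_b=Fw_a+\sigma\tilde e,\qquad F=G_b+H_b(I-G_a). \tag{2}
$$

Let $g$ collect the coefficients of $G_a$. The law of the data depends only on $g$ and $F$, and is denoted by $\mathbb P_{g,F}$. It is defined even when the pair $(g,F)$ does not come from a model in the model set.

**Network I** has three nodes and noise of rank two:

$$
w_1=e_1,\qquad w_2=G_{21}w_1+e_2,\qquad w_3=G_{32}w_2+He_2,
$$

$$
G_{21}=\sum_{i=1}^{n}g_iu^i,\qquad G_{32}=\sum_{i=2}^{n^2}c_iu^i,\qquad H=\sum_{i=0}^{n^2}h_iu^i .
$$

The parameter $\theta$ contains all $g_i,c_i,h_i$, and the target is $G_{21}$. Here

$$
F=\begin{bmatrix}-HG_{21}&\;H+G_{32}\end{bmatrix}. \tag{3}
$$

Because $G_{32}$ has two delays, $F$ reveals $h_0$, $h_1$ and the product $HG_{21}$.

**Network II** has $3n+3$ nodes and full-rank noise, with $\sigma=n^{-4}$:

$$
\begin{aligned}
w_1&=e_1,\qquad w_2=\beta u^2w_1+e_2,\\
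x_i&=(a_iu+b_iu^2)w_1+e_{i+2},&&i=1,\dots,n,\\
y_i&=c_iu\,x_i+(1+h_iu)e_{i+2}+\sigma\tilde e_i,&&i=1,\dots,n,\\
z_l&=\gamma_{l0}e_2+\textstyle\sum_{i=1}^n\gamma_{li}e_{i+2}+\sigma\tilde e_{n+l},&&l=1,\dots,n+1.
\end{aligned}
$$

Here $w_a=(w_1,w_2,x)$. The parameters $\beta,a_i,b_i,c_i,h_i,\gamma_{li}$ range independently over $[-2,2]$, and the target is $\beta$. Up to sign, the parameter-dependent coefficients of $F$ are

$$
c_i+h_i,\quad a_i,\quad b_i+h_ia_i,\quad h_ib_i,\quad \gamma_{li},\quad
\sum_{i\ge1}\gamma_{li}a_i,\quad \gamma_{l0}\beta+\sum_{i\ge1}\gamma_{li}b_i . \tag{4}
$$

In both networks the topology and the orders are known, and every node is measured.

## 3. The time-limited identification setup

Fix an integer $k\ge5$ and observe the network for $t=1,\dots,N$, where $N=n^k$. Throughout, $n$ is sufficiently large. A quantity is *negligible* if it decays faster than every power of $1/n$, uniformly over the systems considered.

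Put

$$
\varepsilon_a(t,\theta)=(I-G_a(\theta))w_a(t),\qquad Z(t,\theta)=F(\theta)w_a(t)-w_b(t).
$$

For $\sigma=0$, the CLS estimate of Weerts et al. minimizes $\sum_t|\varepsilon_a|^2$ subject to $\sum_t|Z|^2=0$. For $\sigma>0$, maximum likelihood minimizes

$$
V(\theta)=\sum_{t=1}^N\left(|\varepsilon_a(t,\theta)|^2+\sigma^{-2}|Z(t,\theta)|^2\right). \tag{5}
$$

This is their relaxed criterion with penalty weight $\sigma^{-2}$. By the *direct method* we mean least squares regression of $w_2$ on the lags of $w_1$ that occur in its equation.

**Definition 1 (estimator).** An estimator is a randomized algorithm. It receives $n$ and the data, rounded to the nearest multiple of $2^{-B}$ and saturated at $\pm2^B$, where $B$ is a polynomial in $n$ of its choice. Its running time is the maximum over all inputs for that $n$.

We use two complexity assumptions, separately.

- $\mathrm{NP}\ne\mathrm{RP}$: satisfiability has no randomized polynomial-time algorithm.
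- The randomized exponential time hypothesis (rETH): for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$.

## 4. Constrained least squares and exact recovery

**Definition 2 (variance-free system).** A parameter $\theta$ of Network I is *variance-free* if $F(\theta')=F(\theta)$ implies $\theta'=\theta$, and the Jacobian of the coefficients of $F$ has full column rank at $\theta$.

Such a system is network identifiable, since the spectrum of $w$ determines $F$.

**Lemma 1.** *Suppose that $H$ and $P=G_{21}/u$ have nonzero constant terms and degrees exactly $n^2$ and $n-1$. List the real irreducible factors of $HP$ with multiplicity, each normalized to constant term one. If only one sublist has coefficients of $u$ that sum to $g_2/g_1$, then $\theta$ is variance-free.*

**Proposition 1.** *Almost every parameter of Network I is variance-free. At every variance-free $\theta$, the variance bound of Weerts et al. is zero, and the CLS estimate equals $\theta$ with probability one.*

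**Proof.** See Appendix A for both statements. □

To separate running time from input precision, let $\Theta_n$ be the set of variance-free parameters whose entries are multiples of $2^{-n^4}$ in $[-2,2]$. Lower bounds over $\Theta_n$ also hold over every larger class. Define the normalized worst-case errors

$$
\rho=\limsup_{n\to\infty}\frac Nn\sup_{\theta\in\Theta_n}\mathbb E\|\hat G_{21}-G_{21}\|^2,
$$

$$
\rho_{\pi/2}=\limsup_{n\to\infty}\frac Nn\sup_{\theta\in\Theta_n}\mathbb E\,\bigl|\hat G_{21}-G_{21}\bigr|^2_{\,q=e^{\mathrm i\pi/2}} .
$$

For the second error, the estimator only has to return one complex number.

**Proposition 2.** *For Network I:*

1. *The direct method has a polynomial-time implementation with $\rho\le1$ and $\rho_{\pi/2}\le1$.*
2. *An estimator with running time $2^{O(n\log n)}$ recovers every $\theta\in\Theta_n$ exactly, except with negligible probability. It has $\rho=\rho_{\pi/2}=0$.*
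3. *If $\mathrm{NP}=\mathrm{RP}$, part 2 holds with polynomial running time.*

**Proof.** See Appendix B. □

**Example 1.** Suppose that the data reveal

$$
F=\Bigl[-u\prod_{i=1}^{n^2+n-1}(1+\alpha_iu)\quad\ 1+h_1u\Bigr],
$$

with nonzero real $\alpha_i$. Satisfying the CLS constraint means choosing $n^2$ of the $\alpha_i$ with sum $h_1$, which is a subset sum problem. The unknown noise dynamics are essential here. If $H_b$ in (1) is static, it is the constant term of $F$, and the remaining constraint is linear in the modules.

## 5. Minimum error under a limit on running time

### 5.1 Rank-reduced noise

**Theorem 1.** *Assume rETH. For Network I with $N=n^k$, $k\ge5$, every estimator with running time $2^{o(n\log n)}$ has $\rho\ge1$.*

By Proposition 2, both the constant $1$ and the order $n\log n$ of the exponent are optimal. Guaranteeing a one percent reduction of the error takes the same order of exponent as removing the error altogether.

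For a single frequency, the assumption can be weakened to one that is also necessary.

**Theorem 2.** *For Network I with $N=n^k$, $k\ge5$, the minimum of $\rho_{\pi/2}$ over polynomial-time estimators is $1$ if $\mathrm{NP}\ne\mathrm{RP}$, and $0$ if $\mathrm{NP}=\mathrm{RP}$.*

**Proof.** See Appendix E for both theorems. □

### 5.2 Full-rank noise

The hard systems for Network I store information in distant binary digits of their coefficients. Network II shows that a gap remains without this feature, and without exact singularity.

Let $\Xi_n$ consist of the parameters of Network II that satisfy

$$
|\beta'-\beta|\le n^2\,\|F(\theta')-F(\theta)\|\quad\text{for all $\theta'$ with entries in }[-2,2]. \tag{6}
$$

Thus $F$ determines the target with a polynomially bounded condition number.

**Theorem 3.** *Consider Network II with $\sigma=n^{-4}$ and $N=n^k$, $k\ge5$. Put $R_n=N\sup_{\theta\in\Xi_n}\mathbb E(\hat\beta-\beta)^2$.*

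1. *Maximum likelihood has $R_n=O(1/n)$. Exhaustive search achieves this order from data rounded to $O(\log n)$ binary places.*
2. *The direct method has a polynomial-time implementation with $\limsup R_n\le1$.*
3. *If $\mathrm{NP}\ne\mathrm{RP}$, every polynomial-time estimator has $\limsup R_n\ge1$.*

**Proof.** See Appendix F. □

**Remark 1.** These are minimax statements, and the hard systems depend on $n$ and $N$. They are compatible with efficiency for one fixed system as $N\to\infty$. They make no claim about randomly chosen systems.

### 5.3 From variance reduction to search

Fix $0<\eta<1/5$. Choose $m=2^\mu$ with $40/m^2\le\eta$, and put $M=m^2$. Implied constants may depend on $\eta$ and $k$. For a matrix $U$ with $d$ orthonormal columns, define the grid

$$
g^{(j)}=g^{(0)}+\frac{Uj}{m\sqrt N},\qquad j\in\{0,\dots,M-1\}^d. \tag{7}
$$

**Lemma 2.** *For fixed $F$, the total variation distance between $\mathbb P_{g,F}$ and $\mathbb P_{g',F}$ is at most $\frac12\sqrt N\|g-g'\|$. Moreover, every randomized statistic $T$ with values in $[0,m]^d$ satisfies*

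$$
\max_j\ \mathbb E_{g^{(j)},F}\|T-j/m\|^2\ge(1-\eta)d .
$$

**Proof.** See Appendix C. □

A *binary system of size $\nu$* is a system $As=\chi$ of at most $\nu$ integer equations in $s\in\{0,1\}^\nu$, with $|A_{li}|\le2$, $\sum_i|A_{li}|\le6$ and $|\chi_l|\le6$.

**Lemma 3.** *Suppose that a bounded-error randomized algorithm finds the solution of every binary system that has exactly one. If it runs in polynomial time, then $\mathrm{NP}=\mathrm{RP}$. If it runs in time $2^{o(\nu)}$, then rETH is false.*

An ordered list $J$ of $2\mu d$ distinct positions assigns to $s$ a *label* $j(s)\in\{0,\dots,M-1\}^d$. The label is obtained by reading those bits as $d$ binary numbers.

**Definition 3 (embedding).** An embedding into a class of networks assigns to each large $\nu$ an index $n\le\nu$, with $n\to\infty$, and a grid (7) with $2\mu d\le\nu$. To each binary system of size $\nu$ and each list $J$, it assigns a filter $F$. We require the following.

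- These objects can be computed to $B$ binary places in time polynomial in $\nu$ and $B$.
- If the system has exactly one solution $s$, the class contains a parameter $\theta$ such that, uniformly in the system and in $J$,

$$
F(\theta)=F,\qquad\|g(\theta)-g^{(j(s))}\|=o(N^{-1/2}). \tag{8}
$$

**Proposition 3.** *Given an embedding, suppose that an estimator $T$ with running time $\mathcal T_n$ satisfies*

$$
\mathbb E_\theta\|T-j(s)/m\|^2\le(1-4\eta)d \tag{9}
$$

*at the parameters in (8), for all large $\nu$. Then binary systems with exactly one solution can be solved with bounded error in time*

$$
W^3\,\mathcal T_n\,\nu^{O(1)},\qquad W=\Bigl(\frac{3\nu}{2\mu d}\Bigr)^{2\mu d}.
$$

**Proof.** See Appendix D for Lemma 3 and Proposition 3. □

## 6. Conclusions

A zero Cramér–Rao bound need not give any worst-case advantage to an estimator with limited running time. Under rETH, the direct method is asymptotically minimax for the whole target module of Network I, among all estimators running in time $2^{o(n\log n)}$. Under $\mathrm{NP}\ne\mathrm{RP}$, it is asymptotically minimax among polynomial-time estimators for the response of that module at frequency $\pi/2$, and for the target of Network II. Under these assumptions, uniform variance guarantees for scalable methods require conditions beyond network identifiability and a uniquely solvable constraint.

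## Appendix A. Proofs of Lemma 1 and Proposition 1

**Lemma 1.** Suppose $F(\theta')=F(\theta)$. By (3), $h_0'=h_0$, $h_1'=h_1$ and $H'P'=HP$. Hence $g_1'=g_1$ and $g_2'=g_2$. The polynomial $P'/g_1$ is the product of a sublist of the factors, and the coefficients of $u$ in that sublist sum to $g_2/g_1$. Thus $P'=P$, which gives $H'=H$ and $G_{32}'=G_{32}$.

The polynomials $H$ and $P$ are coprime, since exchanging two copies of a common factor would give a second sublist. A vector in the kernel of the Jacobian satisfies

$$
P\,\delta H+H\,\delta P=0,\qquad\delta H+\delta G_{32}=0 .
$$

The first equation shows that $H$ divides $\delta H$. By the degree bound, $\delta H=cH$ for a constant $c$. The second equation gives $\delta h_0=0$, so $c=0$ and the vector vanishes. □

**An excitation bound.** Consider the Gram matrix, over $t=1,\dots,N$, of $O(n^2)$ distinct lagged components of $e$, with lags $O(n^2)$. Its mean is $NI+O(n^2)$ in operator norm. Each entry is a quadratic form $x^TCx$ in a standard Gaussian vector, with $\|C\|_{\rm op}\le1$ and $\|C\|_F^2\le N$.

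The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for an absolute $c>0$,

$$
\Pr\{|x^TCx-\mathbb Ex^TCx|>y\}\le2\exp\bigl[-c\min(y^2/\|C\|_F^2,\ y/\|C\|_{\rm op})\bigr].
$$

Take $y=n^{1/4}\sqrt N$ and a union bound over the entries. Since $N\ge n^5$, outside an event of negligible probability we have

$$
\sum_{t=1}^N|Xe(t)|^2=(1+O(n^{-1/4}))\,N\|X\|^2 \tag{10}
$$

for all polynomial matrices $X$ that use these lags.

Let $\mathcal E$ be the event that (10) holds and all noise samples have modulus at most $N$. Its complement has negligible probability. On $\mathcal E$, the identity $w_a=(I+G_a)e$ gives

$$
\|X\|^2\le\frac2N\,\|I-G_a\|_\infty^2\sum_{t=1}^N|Xw_a(t)|^2 \tag{11}
$$

for every $X$ within the degree bounds of $F$, in either network. Here $\|\cdot\|_\infty$ is the largest operator norm on the unit circle.

**Proposition 1.** For almost every $\theta$, the conditions of Lemma 1 on degrees and constant terms hold. Write $HP=h_0g_1\prod_i(1+\alpha_iu)$ over $\mathbb C$. Consider the product of

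$$
\sum_{i\in S}\alpha_i-\sum_{i\in S'}\alpha_i
$$

over all ordered pairs of distinct subsets $S,S'$. It is a symmetric polynomial in the $\alpha_i$, and hence a rational function of $\theta$. It is nonzero when $\alpha_i=2^{-i}$. All subset sums are therefore distinct for almost every $\theta$, and Lemma 1 applies.

Now let $\theta$ be variance-free. The Jacobian of $F$ is injective and $w_a$ has positive definite spectrum. Therefore the asymptotic mean of $(\partial Z/\partial\theta)^T(\partial Z/\partial\theta)$ is nonsingular. The covariance bound of Weerts et al. (2018, Section 5.2) is supported on the kernel of this matrix, so it is zero.

The Gram determinant above is a polynomial in the noise samples, and by (10) it is not identically zero. It is therefore nonzero almost surely. In that case the CLS constraint forces $F(\hat\theta)=F(\theta)$, and so $\hat\theta=\theta$. □

## Appendix B. Proof of Proposition 2

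Take $B=3n^4$. On $\mathcal E$ the data are polynomially bounded. By (10) and (11), so are the inverse Gram matrices of the regressions below. Rounding the data therefore changes their solutions by at most $n^{O(1)}2^{-B}$.

Each estimator returns zero if its computation fails or produces a parameter outside $[-3,3]$. Events of negligible probability then contribute negligibly to the error.

*Part 1.* Conditional on $w_1$, the unrounded least squares error is centered Gaussian, with covariance equal to the inverse Gram matrix. Outside a negligible event that depends only on $w_1$, this covariance is at most $(1+o(1))I/N$. Both squared errors thus have mean at most $(1+o(1))n/N$. The probability of leaving $[-3,3]$ is negligible.

*Part 2.* Regress $w_3$ on the lags of $w_1,w_2$. Without rounding, this returns $F$. The coefficients of $F$ are multiples of $2^{-2n^4}$, so on $\mathcal E$ rounding the computed solution recovers $F$ exactly.

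At a variance-free parameter, $HG_{21}\ne0$ and $(h_0,h_1)\ne(0,0)$. Otherwise a factor could be changed, or both factors rescaled, with $G_{32}$ adjusted to preserve $F$.

Rational polynomials can be factored over $\mathbb Q$ in polynomial time (Lenstra et al., 1982). Up to scale, $HG_{21}$ has $2^{O(n\log n)}$ rational divisors of degree at most $n$. Try each as $G_{21}$, fix its scale from $(h_0,h_1)$, and test (3). Only $\theta$ passes.

*Part 3.* Given $F$, finding a parameter with the prescribed precision and range that satisfies (3) is an NP search problem. If $\mathrm{NP}=\mathrm{RP}$, bitwise search and repetition solve it in polynomial time with negligible failure probability. □

## Appendix C. Proof of Lemma 2

The conditional law of $w_b$ given $w_a$ does not depend on $g$. We may therefore regard $T$ as a function of $w_a$ and of independent auxiliary randomness. Let $p_g$ be the joint density of these variables. Conditioning on $w_1$ and applying Jensen's inequality gives

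$$
\int\sqrt{p_gp_{g'}}
=\mathbb E\exp\Bigl(-\frac18\sum_{t,i}|(G_{i1}-G'_{i1})w_1(t)|^2\Bigr)
\ge e^{-N\|g-g'\|^2/8}. \tag{12}
$$

Total variation is at most $[1-(\int\sqrt{p_gp_{g'}})^2]^{1/2}$, which proves the first claim.

The second claim is a discrete van Trees inequality (compare Gill and Levit, 1995), with a prior of the type used by Bickel (1981). First let $d=1$. Put $h=1/m$ and

$$
\pi_j=\frac2{M+1}\sin^2\frac{\pi(j+1)}{M+1},\qquad\psi_j=\sqrt{\pi_jp_{g^{(j)}}}\qquad(0\le j<M),
$$

with both equal to zero for other integers $j$. Then $\sum_j\pi_j=1$ and $\sum_j\sqrt{\pi_j\pi_{j-1}}=\cos\frac\pi{M+1}$.

Let $r=\sum_j\int(T-jh)^2\psi_j^2$ be the average error. Shifting the summation index gives

$$
h=\sum_j\int\bigl(T-(j-\tfrac12)h\bigr)(\psi_j^2-\psi_{j-1}^2).
$$

By Cauchy–Schwarz and $(\psi_j+\psi_{j-1})^2\le2\psi_j^2+2\psi_{j-1}^2$,

$$
h^2\le(4r+h^2)\sum_j\int(\psi_j-\psi_{j-1})^2 .
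$$

By (12), the last sum is at most

$$
2-2e^{-h^2/8}\cos\frac\pi{M+1}\le\frac{h^2}4+\pi^2h^4 .
$$

Hence $r\ge(1+4\pi^2h^2)^{-1}-h^2/4\ge1-40h^2\ge1-\eta$.

For general $d$, use the product prior. Apply the scalar bound to each coordinate conditional on the others, and add. □

## Appendix D. Proofs of Lemma 3 and Proposition 3

**Lemma 3.** Remove tautologies and repeated literals from a 3-CNF formula. Replace each clause by the equation

$$
\text{sum of its literals}=1+s'+2s'',
$$

where $s',s''$ are new binary variables. This gives a binary system with the same number of solutions. Its size is linear in the number of variables and clauses.

Unique 3-SAT is 3-SAT under the promise of at most one solution. We use three known results.

- A randomized polynomial-time algorithm for Unique 3-SAT implies $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani, 1986, with the standard parsimonious reduction to 3-CNF).
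- For each $\epsilon>0$, a 3-CNF formula on $v$ variables is equivalent to a disjunction of at most $2^{\epsilon v}$ such formulas on the same variables, each with $O_\epsilon(v)$ clauses. These can be found in time $2^{\epsilon v}v^{O(1)}$ (Impagliazzo et al., 2001).
- If Unique 3-SAT has randomized algorithms of time $O(2^{\epsilon v})$ for every $\epsilon>0$, then so does 3-SAT (Calabro et al., 2008).

Proposed solutions can be checked, so the first result proves the first claim. For the second claim, apply the second result to a formula with at most one solution. Each formula in the disjunction also has at most one solution, and can be decided in time $2^{o(v)}$. The third result then contradicts rETH. □

**Proposition 3.** Project $T$ onto $[0,m]^d$, which preserves (9). Let $s$ be the unique solution.

*Step 1: excluding one label.* Given $J$, compute $F$ and put

$$
r_j=d^{-1}\,\mathbb E_{g^{(j)},F}\|T-j/m\|^2 .
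$$

The normalized loss is at most $m^2$. By (8), (9) and Lemma 2,

$$
r_{j(s)}\le1-4\eta+o(1)\le1-3\eta,\qquad\max_jr_j\ge1-\eta. \tag{13}
$$

The rounded data under $\mathbb P_{g^{(j)},F}$ can be simulated in polynomial time with total variation error $o(1)$. To do so, generate each sample to accuracy $2^{-B-n}$, outside an event of exponentially small probability. A centered Gaussian variable of any variance lies this close to a rounding boundary with probability $O(2^{-n})$. Indeed, its density decreases away from zero, and the nearest boundaries are $\pm2^{-B-1}$. A union bound covers all samples.

By Hoeffding's inequality, $O(\nu)$ runs of $T$ estimate $r_j$ within $\eta/2$, with failure probability at most $2^{-3\nu}$. Do this for every $j$. By (13), the label with the largest estimate is not $j(s)$.

*Step 2: finding the solution.* Maintain a list of at most $W$ strings of length $i$ that contains the first $i$ bits of $s$. Start from the empty string. To increase $i$, append both possible bits to every string, and then prune as follows.

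The Sauer–Shelah lemma (Sauer, 1972) states that a set of more than $\sum_{l<d'}\binom il$ binary strings of length $i$ displays all $2^{d'}$ patterns on some $d'$ positions. For $d'=2\mu d$ we have $\sum_{l\le d'}\binom\nu l\le W$.

While the list has more than $W$ members, find such positions $J$ by enumeration. Use Step 1 to exclude a pattern, and delete all strings that display it. At least one string is deleted, and the prefix of $s$ survives. When $i=\nu$, test the remaining strings in $As=\chi$.

There are $O(\nu W)$ exclusions, each costing at most $W^2\mathcal T_n\nu^{O(1)}$. Each deletes one of fewer than $2^{\nu+1}$ possible prefixes, so at most $2^{2\nu+1}$ errors $r_j$ are estimated. The total failure probability tends to zero. □

## Appendix E. Proof of Theorems 1 and 2

We construct an embedding into $\Theta_n$. The solution of the binary system selects the factors of $P=G_{21}/u$. Its label moves the roots of $P$ in directions that are orthogonal in coefficient space.

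### E.1 Candidate factors

Put $i_1=\lceil2\log_2N\rceil$ and $\tau=2^{-i_1}$. Let $D$ be the largest integer with $D\equiv2\pmod4$ and $D\le n-1-i_1$. Given $\nu$, take the smallest $n$ for which $(D/2)\lfloor\log_2n\rfloor\ge\nu$. Then

$$
D=n-O(\log n),\qquad\nu=\Theta(n\log n).
$$

For $l=1,\dots,D/2$, define

$$
\omega_l=\frac{(2l-1)\pi}D,\qquad f_l=1-2u\cos\omega_l+u^2,\qquad\Delta=\frac1m\sqrt{\frac2{DN}} .
$$

Then $\prod_lf_l=1+u^D$.

For Theorem 1, call every index $l$ *active* and put $d=D$. For Theorem 2, only the index with $\omega_l=\pi/2$ is active, and $d=2$.

Partition the variables into $D/2$ blocks of size at most $\lfloor\log_2n\rfloor$. Arrange that each active block contains the $4\mu$ positions of $J$ that define two label coordinates $(j_l,j_l')$. For inactive blocks, set $j_l=j_l'=0$.

Form the following groups of polynomials, which we call *items*.

1. **Quadratic groups.** For block $l$ and each assignment of its variables, take
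   $$
   f_l+\Delta\bigl[j_l(u\cos\omega_l-u^2)+j_l'u\sin\omega_l\bigr].
   $$
   Replace its two nonconstant coefficients by multiples of $2\tau$ at distance at most $2\tau$.
2. **Balancing groups.** Let $i_0$ be the largest integer with $2^{-i_0}\ge DM\Delta$. For each $i=i_0,\dots,i_1$, form a group with the two items $1\pm2^{-i}u$.
3. **Padding groups.** Add groups with the single item $1+0u$, counted as having degree one. Add enough of them that one item from each group so far gives total degree $n-1$.
4. **An idle group.** Add one group of items $1+0u$, so that all items together have total degree $n^2+n-1$.

For large $n$ we have $1\le i_0\le i_1$. The last two steps are possible because $D+i_1\le n-1$ and $D(n-1)+i_1\le n^2$.

### E.2 Encoding the equations

Give each item an integer vector $v$, with one coordinate for each group and one for each equation. The group coordinates indicate the group of the item. For a quadratic item, the equation coordinates are the contribution of its block assignment to $As$. For other items they are zero.

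Let $v^*$ have entry $0$ for the idle group, entry $1$ for every other group, and equation coordinates $\chi$. Choose a power of two $R\in(4n^3,8n^3]$, and write

$$
\langle v\rangle=\tau\sum_{i\ge1}v_iR^{-i}.
$$

If the integer entries of $v$ are bounded by $n^3$ in modulus, then $|\langle v\rangle|<\tau/2$, and $\langle v\rangle=0$ only for $v=0$.

Now add $\langle v\rangle$ to the coefficient of $u$ in each item. All linear items then have degree exactly one. Quadratic items are irreducible over $\mathbb R$, since their discriminants are

$$
-4\sin^2\omega_l+O(\Delta+\tau)\le-16/D^2+O(n^{-3})<0 .
$$

Suppose that the binary system has exactly one solution $s$. We claim that exactly one set $S$ of items has coefficients of $u$ that sum to

$$
p_1:=\tau+\langle v^*\rangle .
$$

Before the last modification, all these coefficients were multiples of $\tau$. The entries of $\sum_Sv-v^*$ are $O(n^2)$. The sum condition therefore holds if and only if $\sum_Sv=v^*$ and the unmodified coefficients sum to $\tau$.

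The first requirement selects no idle item and one item from every other group. It also forces the quadratic items to be those given by $s$.

Since $\sum_l\cos\omega_l=0$, the unmodified coefficients of those quadratic items sum to an even multiple $a$ of $\tau$ with $|a|\le DM\Delta+D\tau$. Thus $\tau-a$ is an odd multiple of $\tau$ with modulus below $2^{1-i_0}$. Every such number has exactly one representation $\sum_{i=i_0}^{i_1}\pm2^{-i}$. This fixes the balancing items and proves the claim.

### E.3 The network

Let $Q$ be the product of all items, $Q_1$ its coefficient of $u$, and $P$ the product of the items in $S$. Put $\gamma=4^{-n^2}$ and

$$
G_{21}=uP,\qquad H=\gamma Q/P,\qquad G_{32}=h_0+h_1u-H .
$$

Then

$$
F=\gamma\begin{bmatrix}-uQ&\;1+(Q_1-p_1)u\end{bmatrix},
$$

which can be computed in polynomial time without knowing $s$. The system is variance-free by Lemma 1.

Each item has $O(n\log^2n)$ binary places, so the parameters have $O(n^3\log^2n)\le n^4$ places. The absolute coefficients of an item sum to at most $4$ raised to its degree. Hence the coefficients of $H$ and $G_{32}$ lie in $[-1,1]$. Those of $G_{21}$ lie in $[-2,2]$ by (14) and (15) below. Thus $\theta\in\Theta_n$.

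### E.4 Approximation by the grid

For a label $j$, define

$$
\kappa_t=\sum_l(j_l\cos t\omega_l+j_l'\sin t\omega_l),\qquad
P^{(j)}=1+u^D+\Delta\sum_{t=2}^{D+1}\kappa_tu^t. \tag{14}
$$

Over $D$ consecutive values of $t$, these sine and cosine vectors are mutually orthogonal, with squared norm $D/2$. The coefficient vectors of $uP^{(j)}$ therefore form a grid (7). We show that

$$
\|P-P^{(j(s))}\|=O(n\log^2n/N)=o(N^{-1/2}). \tag{15}
$$

Work on the circle $|u|=1-1/D$, where $|f_l|\ge D^{-2}$. Write the selected quadratic items as $f_l(1+\phi_l)$ and the selected linear items as $1+\alpha_iu$. The geometric series gives

$$
\phi_l=\Delta\sum_{t\ge1}(j_l\cos t\omega_l+j_l'\sin t\omega_l)u^t+O(\tau D^2).
$$

The modulus of the main term is at most

$$
M\Delta\bigl(|1-e^{\mathrm i\omega_l}u|^{-1}+|1-e^{-\mathrm i\omega_l}u|^{-1}\bigr).
$$

The $D$ points $e^{\pm\mathrm i\omega_l}$ are equally spaced, so these reciprocal distances sum to $O(D\log D)$. Also, $\sum_i|\alpha_i|=O(D\Delta)$. Consequently

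$$
\zeta:=\sum_l|\phi_l|+\sum_i|\alpha_i|=O\bigl(\sqrt{n/N}\,\log n\bigr).
$$

The coefficient of $u$ in $P$ is $p_1=O(\tau)$. It follows that $\sum_i\alpha_i=-\Delta\kappa_1+O(n\tau)$. When we expand the product, the linear items therefore cancel the term $t=1$:

$$
P=(1+u^D)\Bigl(1+\Delta\sum_{t\ge2}\kappa_tu^t\Bigr)+O(\zeta^2+\tau n^3).
$$

Since $\kappa_{t+D}=-\kappa_t$, the main term is exactly $P^{(j(s))}$.

The difference is a polynomial of degree less than $2D$. By Parseval's identity, its coefficient norm is at most $(1-1/D)^{-2D}\le16$ times its maximum on this circle. This proves (15) and completes the embedding.

### E.5 The lower bounds

*Theorem 1.* Suppose that an estimator with running time $2^{o(n\log n)}$ has $\rho<1$. Choose $\eta$ with $\rho<1-5\eta$, and put

$$
T=\sqrt N\,U^T(\hat g-g^{(0)}).
$$

Since $d/n\to1$, (15) implies (9) for large $n$. Computing $T$ to polynomially many places does not affect this.

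Here $\log W=O(n\log\log n)=o(\nu)$ and $\mathcal T_n=2^{o(\nu)}$. Proposition 3 and Lemma 3 contradict rETH. □

*Theorem 2.* Suppose that a polynomial-time estimator has $\rho_{\pi/2}<1-5\eta$. Use the embedding with one active block, and write its label as $(j,j')$. At $q=e^{\mathrm i\pi/2}$, that is $u=-\mathrm i$, (14) gives

$$
uP^{(j,j')}-uP^{(0)}=-\sqrt{\frac D{2N}}\;\frac{j'+\mathrm ij}m .
$$

Let $T$ consist of the imaginary and real parts of $-\sqrt{2N/D}\,(\hat G_{21}-uP^{(0)})$ at this point. Evaluation multiplies the error in (15) by at most $\sqrt n$, so that error contributes $o(1)$ to $T$.

The mean squared error of $T$ is thus at most $2(1-5\eta)+o(1)$, which gives (9) with $d=2$. Now $W$ is polynomial in $\nu$, so Proposition 3 and Lemma 3 give $\mathrm{NP}=\mathrm{RP}$. Proposition 2 supplies both matching upper bounds. □

## Appendix F. Proof of Theorem 3

*Part 1.* We treat any $\hat\theta$ with entries in $[-2,2]$ that satisfies $V(\hat\theta)\le V(\theta)+1$ on $\mathcal E$. This includes maximum likelihood. It also includes a search over a grid of mesh $n^{-C}$, using data rounded to the same accuracy, for a large constant $C$. The reason is that on $\mathcal E$ the derivatives of $V$ in the parameters and the data are polynomially bounded.

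Stack the samples of $w_2,x,w_b/\sigma$ in one vector. Apart from a constant, $V(\theta')$ is the squared distance from this vector to a fitted vector that depends on $\theta'$. All fitted vectors lie in a linear regression space of dimension $O(n^2)$. Its regressors are lags of $w_1$ for the components $w_2,x$, and lags of $w_a$ for the components $w_b$.

In each component, the standard Gaussian noise is independent of the regressors. The projection $\xi$ of the noise onto this space therefore has $\mathbb E|\xi|^2=O(n^2)$.

Let $v$ be the difference between the fitted vectors at $\hat\theta$ and $\theta$. On $\mathcal E$ we have $|v|^2\le2|v||\xi|+1$, and so $|v|^2\le4|\xi|^2+2$. Thus

$$
\mathbb E\Bigl[1_{\mathcal E}\sum_t|(F(\hat\theta)-F(\theta))w_a(t)|^2\Bigr]=O(\sigma^2n^2).
$$

Since $\|I-G_a\|_\infty^2=O(n)$, (6) and (11) give $R_n=O(n^7\sigma^2)=O(1/n)$. The complement of $\mathcal E$ contributes negligibly.

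*Part 2.* Apply the proof of Proposition 2(1) with the single regressor $w_1(t-2)$.

*Part 3.* We construct an embedding with $n=\nu$ and $d=1$. Put $\epsilon=1/(n\sqrt N)$. For the unique solution $s$, set

$$
a_i=\epsilon,\qquad b_i=\epsilon s_i,\qquad c_i=s_i,\qquad h_i=1-s_i,\qquad\beta=\frac{j(s)}{m\sqrt N}.
$$

For $l\le n$, put $\gamma_{l0}=0$ and $\gamma_{li}=A_{li}$, padding $A$ and $\chi$ with zeros. Write the label as $j(s)=\sum_{i=0}^{2\mu-1}2^is_{J_i}$. In the last row, put

$$
\gamma_{n+1,0}=\frac1{nm},\qquad\gamma_{n+1,J_i}=-\frac{2^i}M,
$$

with all other entries zero.

The first four expressions in (4) equal $1,\epsilon,\epsilon,0$. The last expression equals $\epsilon\chi_l$ for $l\le n$, and zero for $l=n+1$. Hence $F$ can be computed without $s$.

Let $g^{(j)}$ have $\beta=j/(m\sqrt N)$, $a_i=\epsilon$ and $b_i=0$. Then (8) holds, with error at most $\epsilon\sqrt n$.

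It remains to verify (6). Let $\delta=\|F(\theta')-F(\theta)\|$. From (4) and the parameter bounds,

$$
|b_i'+h_i'\epsilon-\epsilon|\le3\delta,\qquad|h_i'b_i'|\le\delta, \tag{16}
$$

$$
\Bigl|\gamma_{l0}(\beta'-\beta)+\sum_{i\ge1}\gamma_{li}(b_i'-b_i)\Bigr|\le(1+2\sqrt{n+1})\,\delta\le3\sqrt n\,\delta. \tag{17}
$$

We claim that $|b_i'-b_i|\le17\sqrt n\,\delta$ for every $i$.

If $\delta>\epsilon/(4\sqrt n)$, this follows from the bound $|b_i'-b_i|\le4\epsilon+3\delta$, which is implied by (16).

Otherwise $\delta\le\epsilon/(4\sqrt n)\le\epsilon/12$, and (16) leaves two possibilities.

- If $|h_i'|\ge1/2$, then $|b_i'|\le2\delta$.
- If $|h_i'|<1/2$, then $b_i'\ge\epsilon/4$. Hence $|h_i'|\epsilon\le4\delta$ and $|b_i'-\epsilon|\le7\delta$.

So there is a binary vector $s'$ with $|b_i'-\epsilon s_i'|\le7\delta$ for all $i$. For $l\le n$, (17) gives

$$
\epsilon\,|(A(s'-s))_l|\le(3\sqrt n+42)\,\delta<\epsilon .
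$$

By integrality, $As'=As$. Uniqueness gives $s'=s$, which proves the claim.

The last row of (17) now yields

$$
|\beta'-\beta|\le20\,m\,n^{3/2}\delta\le n^2\delta,
$$

so $\theta\in\Xi_n$.

If a polynomial-time estimator had $\limsup R_n<1-4\eta$, then $T=\sqrt N\hat\beta$ would satisfy (9). Proposition 3 and Lemma 3 would give $\mathrm{NP}=\mathrm{RP}$. Since $\eta$ can be arbitrarily small, part 3 follows. □
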